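# A kurtosis threshold for the consistency of the squared-residual portmanteau test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power of the portmanteau test based on the squared residuals of a selected ARMA model, when the data follow a causal invertible linear process outside the family of candidates. The test detects every such alternative if and only if the kurtosis of the noise is at least 3. The main step is to construct, for every kurtosis below 3, a serially correlated, causal and invertible linear process whose squares are exactly uncorrelated at all lags. ARMA(1,1) processes provide such examples only below kurtosis 5/2. For any maximal ARMA orders, we deduce a fixed alternative against which the limiting power is arbitrarily close to the level, simultaneously for all numbers of lags and all sublinear penalties.

**MSC:** Primary 62M10; secondary 62F03, 60G10.

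**Keywords:** portmanteau test, affine causal processes, model selection, kurtosis, minimum phase.

## 1. Introduction

A selection criterion returns a model even when all the candidates are wrong, so it is usually followed by a goodness-of-fit test. Bardet, Kamila and Kengne [1] developed both steps for the following class.

**Class** $\mathcal{AC}(M,f)$: the processes satisfying
$$X_t=M\big((X_{t-i})_{i\ge1}\big)\,\xi_t+f\big((X_{t-i})_{i\ge1}\big),\qquad t\in\mathbb Z,$$
where $(\xi_t)$ is an i.i.d. sequence with mean 0 and variance 1.

This class contains weak white noises, such as GARCH processes. For this reason [1] uses a single diagnostic for all its members: the correlogram of the *squared* residuals of the selected model. The simulations of [1] apply it, in particular, to wrong ARMA orders. The limit theory of [1] concerns the null hypothesis, and the subsequent papers [2, 8] deal with the selection step.

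The statistic goes back to McLeod and Li [11] and Li and Mak [9]. Its null distribution is known in many models, see for instance [5, 6, 12]. It is also known that a misspecified mean can make the squared residuals correlated [10], and the correlogram of the square of a linear process has been analysed in [13]. All-pass processes [3] are uncorrelated and usually have correlated squares, but they are not invertible. We know of no study of the opposite phenomenon, on which the consistency of the test depends. We address two questions:

1. Can a causal and invertible linear process be serially correlated while its squares are uncorrelated at every lag?
2. For which noise distributions does the post-selection test detect every misspecification of the linear dynamics?

Both answers depend only on $\mu_4=\mathbb E[\xi_0^4]$.

(i) Such a process exists if and only if $\mu_4<3$. The "only if" part follows at once from a classical covariance formula. The converse is our main result. It requires an exact solution of infinitely many quartic equations by a transfer function with no zero in the unit disc. As $\mu_4$ approaches 3, every solution has an exponentially deep spectral trough.

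(ii) If $\mu_4\ge3$, the test is consistent, with an explicit number of lags for ARMA alternatives. If $\mu_4<3$, there are fixed alternatives against which it has almost no power, whatever the penalty and the number of lags.

Section 2 sets the framework. Section 3 answers the first question, and Section 4 treats filters of finite order. Section 5 answers the second question. The proofs are gathered in Section 6.

## 2. Definitions and Assumptions

### 2.1. Notation

We always assume $\mu_4<\infty$, and $\mathsf L$ denotes the lag operator. Let $\mathcal F$ be the set of real power series $\Psi(z)=\sum_{j\ge0}\psi_jz^j$ with $\psi_0=1$ that are analytic and zero-free on a neighbourhood of the closed unit disc.

For $\Psi\in\mathcal F$, the process $e=\Psi(\mathsf L)\xi$ is stationary, causal and invertible. It belongs to $\mathcal{AC}(M,f)$, with $M$ constant and $f$ linear with geometrically decreasing coefficients. We do not impose the contraction inequality that [1] uses as a sufficient condition for stationarity.

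Put $r_k=\sum_{j\ge0}\psi_j\psi_{j+k}$. It is classical [4, Section 7.3] that
$$\operatorname{Cov}(e_0^2,e_k^2)=2r_k^2+(\mu_4-3)\sum_{j\ge0}\psi_j^2\psi_{j+k}^2,\qquad k\ge0.\tag{2.1}$$
We call $\Psi\in\mathcal F$ **invisible** if $\Psi\ne1$ and (2.1) vanishes for every $k\ge1$. Note that any $\Psi\in\mathcal F\setminus\{1\}$ has $r_k\neq0$ for some $k\geq1$, since a zero-free analytic function with constant modulus on the circle is constant.

### 2.2. The selection criterion and the test

Fix $p_{\max},q_{\max}\ge0$. A parameter is a triple $\theta=(\sigma,A,B)$, where $\sigma>0$ and $A,B\in\mathcal F$ are polynomials of degrees at most $p_{\max}$ and $q_{\max}$. Let $\Theta$ be a compact set of parameters. The model $m=(p,q)$ is the subset $\Theta(m)$ on which $\deg A\le p$ and $\deg B\le q$. Its dimension is $|m|=p+q+1$.

The residuals are $e_t(\theta)=\sigma^{-1}(A/B)(\mathsf L)X_t$. We write $\widehat e_t(\theta)$ when the values $X_s$, $s\le0$, are replaced by 0. As in [1], $\widehat\theta(m)$ maximises
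$$\widehat L_n(\theta)=-\frac12\sum_{t=1}^n\big(\widehat e_t^{\,2}(\theta)+\log\sigma^2\big)$$
over $\Theta(m)$, and $\widehat m$ minimises $-2\widehat L_n(\widehat\theta(m))+|m|\kappa_n$. The test statistic is
$$\widehat Q_K(\widehat m)=n\sum_{k=1}^K\frac{\widehat\gamma_k^2(\widehat\theta(\widehat m))}{\widehat\gamma_0^2(\widehat\theta(\widehat m))},\qquad \widehat\gamma_k(\theta)=\frac1n\sum_{t=k+1}^n\big(\widehat e_t^{\,2}(\theta)-1\big)\big(\widehat e_{t-k}^{\,2}(\theta)-1\big).$$
The correction matrix $V$ of [1] is the identity here, because $M$ is constant. The test rejects when $\widehat Q_K(\widehat m)$ exceeds the quantile $\chi^2_{K,1-\alpha}$.

A **linear alternative** is a process $X=\sigma^*\Psi^*(\mathsf L)\xi$, where $\sigma^*>0$ and $\Psi^*\in\mathcal F$ is not of the form $B/A$ with $\deg A\le p_{\max}$ and $\deg B\le q_{\max}$.

## 3. Linear processes with uncorrelated squares

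**Theorem 3.1.** *An invisible filter exists if and only if $\mu_4<3$.*

The application to the test requires the following more precise statement.

**Proposition 1.** *Let $1<\mu_4<3$. There are constants $C,\beta>0$ and $0<\zeta_-<\zeta_+<1$ such that, for every large integer $1/\varepsilon$, some invisible filter satisfies*
$$|\psi_k|\le C\varepsilon e^{-\beta\varepsilon k}\quad(k\ge1),\qquad\text{and}\qquad\sum_{k\ge1}r_k\zeta^k=0\ \text{ for some }\zeta\in[\zeta_-,\zeta_+].$$

When $\mu_4$ is close to 3, invisible filters cannot be found among uniformly small perturbations of $\Psi=1$.

**Proposition 2.** *Every invisible filter satisfies*
$$\min_{|z|=1}\frac{|\Psi(z)|^2}{r_0}\le\exp\Big(\frac12-\frac1{3-\mu_4}\Big).$$

## 4. Examples

### 4.1. MA$(q)$ processes

If $\Psi$ is a polynomial of degree $q\ge1$, then (2.1) equals $(\mu_4-1)\psi_q^2$ at lag $q$. Hence $\Psi$ is never invisible when $\mu_4>1$. When $\mu_4=1$, every $\Psi\in\mathcal F$ of degree one is invisible.

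### 4.2. ARMA$(p,q)$ processes with $q<p$

Let $\Psi=B/A$ with $\deg B<\deg A$. Each sequence $(\psi_{j+k})_{k\ge0}$ solves the same linear recursion, whose characteristic roots are non-zero. Therefore (2.1) is an exponential polynomial in $k\ge0$ with non-zero bases. If it vanished for all $k\ge1$, it would vanish at $k=0$. But its value at 0 is at least $2r_0^2-2\sum_j\psi_j^4>0$. So these filters are never invisible.

### 4.3. ARMA$(1,1)$ processes

Let $\Psi(z)=(1+\vartheta z)/(1-\phi z)$ with $|\phi|,|\vartheta|<1$ and $\phi+\vartheta\ne0$. Then (2.1) at lag $k\geq1$ is $\phi^{2(k-1)}$ times its value at lag 1. With $u=\phi\vartheta$, invisibility reduces to
$$\frac2{3-\mu_4}=\frac{1-\phi^2}{1+\phi^2}\Big(1-\frac{2(1-\phi^2)u}{(1+u)^2}\Big).$$
The right side equals 1 at $\phi=0$ and decreases in $u$. As $u\downarrow-|\phi|$, it tends to $(1+|\phi|)(1+|\phi|+2\phi^2)/(1+\phi^2)$. This limit is less than 4 and tends to 4 as $|\phi|\to1$. By continuity on the connected set $\{\phi+\vartheta<0\}$, *an invisible ARMA(1,1) filter exists if and only if $\mu_4<5/2$.*

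For instance, with uniform noise ($\mu_4=9/5$), the process
$$X_t=\frac1{\sqrt2}X_{t-1}+\xi_t-\frac{9-\sqrt{17}}{4\sqrt2}\,\xi_{t-1}$$
has first autocorrelation close to $-0.115$, and its squares are uncorrelated.

## 5. Portmanteau test

**Theorem 5.1.** *Let $\mu_4\ge3$ and let $X$ be a linear alternative. There is $K_0$ such that, for every $K\ge K_0$ and every penalty,*
$$\liminf_{n\to\infty}n^{-1}\widehat Q_K(\widehat m)>0\quad a.s.$$
*If $X$ is an ARMA$(p^*,q^*)$ process, one can take $K_0=\max(p^*+q_{\max},\,q^*+p_{\max})$.*

**Theorem 5.2.** *Let $1<\mu_4<3$ and $\mathbb E[\xi_0^8]<\infty$. There is a compact set of parameters $\Theta_0$, depending only on $(\mu_4,p_{\max},q_{\max})$, with the following property. If the interior of $\Theta$ contains $\Theta_0$, then for every $\eta>0$ there is a linear alternative such that, for every penalty $\kappa_n=o(n)$,*
$$\sup_{K\ge1}\ \sup_{0<\alpha<1}\ \limsup_{n\to\infty}\Big|\mathbb P\big(\widehat Q_K(\widehat m)>\chi^2_{K,1-\alpha}\big)-\alpha\Big|\le\eta .$$

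**Remark 1.** Escaping a given number of lags is easy, by placing the dependence at a remote lag. In Theorem 5.2, one process, which does not depend on $n$, escapes all of them. Its ordinary residual correlogram does not vanish. This argues for using both correlograms, as in the mixed statistic of [16].

**Remark 2.** For $5/2\le\mu_4<3$, our invisible filters are AR$(\infty)$ filters with geometric decay. We do not know whether they can be chosen rational.

## 6. Proofs

The letters $C,c$ denote positive constants that may change from line to line. In Sections 6.1–6.3 we fix $1<\mu_4<3$ and set
$$\lambda=\sqrt{(3-\mu_4)/2}\in(0,1),\qquad a=1-\lambda^2 .$$
Write $\psi_k=\varepsilon y_k$ for $k\ge1$, and
$$H_k=\varepsilon\sum_{j\ge1}y_jy_{j+k},\qquad R_k=\varepsilon^2\sum_{j\ge1}y_j^2y_{j+k}^2.\tag{6.1}$$
Then $r_k=\varepsilon(y_k+H_k)$, and (2.1) vanishes if and only if $(y_k+H_k)^2=\lambda^2(y_k^2+R_k)$. Equivalently,
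$$ay_k=-H_k+\lambda S_k\sqrt{H_k^2+aR_k}\qquad\text{for some }S_k\in\{-1,1\}.\tag{6.2}$$

We first solve a continuous version of (6.2), in which $R$ is dropped and the signs are replaced by numbers in $(-1,1)$. We then make this solution stable under perturbation. Finally, we return to actual signs by a fixed point argument. Replacing rapid switching by its average is the idea of relaxed controls [17], and our use of random signs follows Salem and Zygmund [14].

### 6.1. The continuous problem

Let $D\geq 40$ be an integer. Equip $[0,\infty)\times\mathbb Z_D$ with the product of Lebesgue measure and the uniform probability. Let $L^2_\beta$ and $\mathcal X_\beta$ be the Hilbert spaces of real functions $g$ such that $e^{\beta x}g$ belongs to $L^2$ and to the Sobolev space $H^1$, respectively. Define
$$(g\star d)(x,j)=\frac1D\sum_{j'\in\mathbb Z_D}\int_0^\infty g(y,j')\,d(x+y,j+j')\,dy,\qquad\Gamma(g)=ag+g\star g .$$
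For $\beta>0$, Young's inequality, with the derivative placed on $g$, gives
$$\|g\star d\|_{\mathcal X_\beta}+\|d\star g\|_{\mathcal X_\beta}\le C\|g\|_{\mathcal X_\beta}\|d\|_{L^2_\beta}.\tag{6.3}$$

Expand $g(x,j)=\sum_{l\in\mathbb Z_D}g_l(x)e^{2\pi\mathrm ilj/D}$ into *modes*, and let $\Pi$ be the projection on the modes $|l|\le2$. The product $\star$ acts mode by mode: $(g\star d)_l(x)=\int_0^\infty\overline{g_l(y)}d_l(x+y)\,dy$. In Sections 6.1–6.3 a hat denotes the Laplace transform. With $F_l=a+\widehat g_l$, we have
$$|F_l(\mathrm i\omega)|^2=a^2+2\operatorname{Re}\widehat{\Gamma(g)_l}(\mathrm i\omega).\tag{6.4}$$
The last term is the Fourier transform of the Hermitian extension of $\Gamma(g)_l$ to $\mathbb R$. Hence the moduli $|F_l(\mathrm i\omega)|$ determine $\Gamma(g)$.

For $g\in\bigcup_{\beta>0}\mathcal X_\beta$, consider two conditions.

**(A1)** For $|l|\le2$, the function $\lambda^2+F_l=1+\widehat g_l$ has no zero in $\{\operatorname{Re}s\ge0\}$, the function $F_l$ has no zero on the imaginary axis, and $|F_l(0)|<\lambda^2$. For the other modes, $\|g_l\|_{L^1}<a/20$.

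**(A2)** $|\Gamma(g)|<\lambda|g\star g|$ at every point of the closed support of $\Gamma(g)$.

Since $F_l\to a$ at infinity, (A1) is preserved by perturbations that are small in $L^1$.

**Lemma 1.** *Let $g$ satisfy (A1).*

*(i) For small $\beta>0$, the derivative $\Gamma'(g)$ has a right inverse $\mathcal S=a^{-1}(I+\mathcal K)$, bounded on $L^2_\beta$ and on $\mathcal X_\beta$. The operator $\mathcal K$ has a bounded kernel, and $(I-\Pi)\mathcal K$ has norm at most 1 on $L^2$.*

*(ii) Choose $\omega_0>0$ such that $|F_l(\mathrm i\omega)|<\lambda^2$ for $|l|\le2$ and $|\omega|<\omega_0$. Multiply these $F_l$ by finitely many Blaschke factors*
$$b_{\omega,\eta}(s)=\frac{s-\mathrm i\omega-\eta}{s-\mathrm i\omega+\eta},\qquad|\omega|<\omega_0,\quad\eta>0,$$
*symmetrically under $(l,\omega)\mapsto(-l,-\omega)$. The resulting real function $g^\eta$ satisfies $\Gamma(g^\eta)=\Gamma(g)$. As the parameters $\eta$ tend to 0, it eventually satisfies (A1), and $g^\eta\to g$ and $g^\eta\star g^\eta\to g\star g$ locally uniformly. Moreover, $\mathcal K^\eta\to\mathcal K$ in operator norm on each $L^2([0,T]\times\mathbb Z_D)$.*

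*Proof.* (i) The function $F_l(s)\overline{F_l(-\bar s)}$ has no zero in a thin strip around the imaginary axis. By Wiener's lemma with exponential weights [7], $|F_l(\mathrm i\omega)|^{-2}-a^{-2}$ is therefore the Fourier transform of a function $k_l$ with $e^{\beta'|x|}k_l\in L^1$ for some $\beta'>0$. The convolution identity expressing $|F_l|^2|F_l|^{-2}=1$ shows that $k_l=O(e^{-\beta'|x|})$.

Given $v$, let $v_l^{\mathrm h}$ be the Hermitian extension of $v_l$, and set
$$u_l=(a^{-2}v_l^{\mathrm h}+k_l*v_l^{\mathrm h})\mathbf 1_{x\ge0},\qquad(\mathcal Sv)_l=au_l+g_l*u_l.\tag{6.5}$$
On the imaginary axis,
$$2\operatorname{Re}\big(\overline{F_l}\,\widehat{(\mathcal Sv)_l}\big)=|F_l|^2\,2\operatorname{Re}\widehat u_l=2\operatorname{Re}\widehat v_l.$$
Differentiating (6.4), we get $\Gamma'(g)\mathcal Sv=v$. The boundedness of $\mathcal S$ and the form of $\mathcal K$ can be read from (6.5). For $|l|>2$ we have $|F_l/a-1|<0.05$. By Plancherel's theorem, the norm of $\mathcal K$ on these modes is at most $0.05+1.05\sqrt2\,(0.95^{-2}-1)<1$.

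(ii) The factors have modulus one on the axis, so $\Gamma(g)$ and the $k_l$ are unchanged. Multiplication by $b_{\omega,\eta}$ is convolution with $\delta_0-2\eta e^{(\mathrm i\omega-\eta)x}\mathbf 1_{x\geq0}$. Together with $g^\eta\star g^\eta=\Gamma(g)-ag^\eta$ and (6.5), this gives the three convergences. In small half-discs around the points $\mathrm i\omega$, we have $|F_l^\eta|\le|F_l|<\lambda^2$. On the rest of the half-plane, $F_l^\eta\to F_l$ uniformly. Hence (A1) persists. ∎

**Lemma 2.** *For a suitable $D$, there is a function $g$ satisfying (A1) and (A2) such that $\Gamma(g)$ has compact support.*

*Proof. Step 1: a function for which $g+g\star g$ is small.* Let $N$ be a large real number. For $b\in\{1,4\}$, put
$$G_b(s)=\exp\Big(-\frac{bN}{s+1/N}\Big)=1+\widehat p_b(s),\qquad p_b(x)=-bNe^{-x/N}\jmath\big(2\sqrt{bNx}\big).$$
Here $\jmath(y)=2J_1(y)/y$, where $J_1$ is the Bessel function, and $|\jmath|\le1$. The formula for $p_b$ follows by expanding the exponential.

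We use the following facts [15]. We have $J_1(y)=\sqrt{2/(\pi y)}\,(\sin(y-\pi/4)+o(1))$ at infinity. If $y_k$ is the $k$-th positive zero of $J_1$, then $y_k-k\pi$ increases from $0.69\ldots$ to $\pi/4$. Thus all positive zeros lie in $(\pi/8,\pi/4)$ modulo $\pi$, and $J_1(y)$ and $J_1(2y)$ have no common positive zero. Nor do $\sin(y-\pi/4)$ and $\sin(2y-\pi/4)$. It follows that $|\jmath(y)|+|\jmath(2y)|\ge c(1+y)^{-3/2}$, so that
$$|p_1(x)|+|p_4(x)|\ge cN^{1/4}(1+x)^{-3/4}e^{-x/N}.\tag{6.6}$$

The even extension of $\Delta_b=p_b+p_b\star p_b$ has two-sided Laplace transform $w-1$, where
$$w(s)=G_b(s)G_b(-s)=\exp\big(-2b/(N^{-2}-s^2)\big).$$
Take $s=-(N^{-1}-N^{-4})+\mathrm i\omega$ and put $\varrho^2=4N^{-2}+\omega^2$. For $|\omega|\le1$, we have $|w|\le|G_b(-s)|\le e^{-1/\varrho^2}$ and $|N^{-1}\pm s|\ge c\varrho^4$. So $w$ and $w''$ are bounded there, uniformly in $N$. For $|\omega|\ge1$, we have $|w-1|+|w''|\le C\omega^{-2}$. Fourier inversion gives, with an absolute constant,
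$$|\Delta_b(x)|\le C(1+x)^{-2}e^{-(N^{-1}-N^{-4})x}.\tag{6.7}$$

Let $\beta_0=1/(2N)$ and $\delta\in[e^{-2N^2},2e^{-2N^2}]$. Define $g^\circ$ by
$$g^\circ_0=p_1+\delta e^{-\beta_0x},\qquad g^\circ_{\pm1}=p_1,\qquad g^\circ_{\pm2}=p_4,$$
the other modes being zero. Put $h^\circ=g^\circ\star g^\circ$ and
$$V(x)=(1+x)^{-2}e^{-x/N}+N^{-1}\delta e^{-\beta_0x}.$$
The function $V$ is decreasing, and $\int V\le2$. Mode 0 of $g^\circ+h^\circ$ equals
$$\Delta_1(x)+\delta e^{-\beta_0x}\big(e^{-2N^2/3}+N\delta\big)+\delta\int_0^\infty e^{-\beta_0y}p_1(x+y)\,dy,$$
and the last term is bounded by $\delta N^2e^{-x/N}$. Using (6.7) separately for $x\le N^4$ and $x>N^4$, and then (6.6), we obtain for large $N$
$$|g^\circ+h^\circ|\le C_0V,\qquad\max_l|h_l^\circ|\ge cN^{1/4}V,\tag{6.8}$$
where $C_0$ and $c$ are absolute constants.

We now check (A1). On the half-plane, $|G_1|\ge e^{-N^2}>\delta/\beta_0$, so no $1+\widehat g^\circ_l$ vanishes. For large $N$ and $|l|\le2$, we have $-\lambda^2<F_l(0)<0$. The equation $G_b(\mathrm i\omega)=\lambda^2$ forces $(bN^2)^{-1}=\operatorname{Re}\,[(2\pi\mathrm ik-\log\lambda^2)^{-1}]$ for some integer $k$. This excludes only countably many $N$. The equation $F_0(\mathrm i\omega)=0$ forces $\delta=(\lambda^2-G_1(\mathrm i\omega))(\beta_0+\mathrm i\omega)$. The imaginary part of the right side is a non-zero real-analytic function of $\omega$, so this excludes only countably many $\delta$. We avoid these values.

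*Step 2: correction near the zeros of $h^\circ$.* Fix $\Lambda$ such that $(\lambda-\lambda^2)\Lambda>C_0+2$. We take $D$ large in terms of $\lambda$ and $\Lambda$, and then $N$ large in terms of $D$. Let
$$\chi=\min\big\{1,\ \big(2-|h^\circ|/(\Lambda V)\big)_+\big\}.$$
A trigonometric polynomial of degree two is determined by its values at any five residues. By (6.8), for each $x$ the function $\chi(x,\cdot)$ is therefore non-zero at no more than four residues. Also, $g^\circ/V\to N$ as $x\to\infty$. So $h^\circ<0$ and $\chi=0$ beyond some $T_1$.

The entries of the matrix $\Pi$ are bounded by $5/D$, so $\Pi\chi$ has norm at most $20/D$ on $\ell^\infty(\mathbb Z_D)$. Hence the equation
$$q=\chi\big(\Pi q-\Gamma(g^\circ)\big)$$
has a unique solution for each $x$. This solution is Lipschitz in $x$ and vanishes beyond $T_1$. Since $\Gamma(g^\circ)=a(g^\circ+h^\circ)+\lambda^2h^\circ$, we have $|\chi\Gamma(g^\circ)|\le3\Lambda V$. Therefore $|q|\le6\Lambda V$ and $|\Pi q|\le120\Lambda V/D\le V$. The function $u=q-\Pi q$ satisfies
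$$\Pi u=0,\qquad|u|\le7\Lambda V,\qquad\|u\|_{L^1}\le288\Lambda/D.$$

Consider the functions $d$ that vanish beyond $T_1$ and satisfy
$$\Pi d=0,\qquad|d|\le14\Lambda V/a,\qquad\|d\|_{L^1}\le2\|u\|_{L^1}/a,\qquad\operatorname{Lip}(d)\le2\operatorname{Lip}(u)/a.$$
Since $V$ decreases, $|d\star d|\le14\Lambda\|d\|_{L^1}V/a$. Also $\operatorname{Lip}(d\star d)\le\|d\|_{L^1}\operatorname{Lip}(d)$. For large $D$, the map $d\mapsto(u-d\star d)/a$ thus preserves this set and is a contraction in $L^1$. Its fixed point satisfies $\Gamma(d)=u$, $|d\star d|\le V$ and $\|d\|_{L^1}<a/20$.

The function $g^1=g^\circ+d$ satisfies (A1). As $g^\circ$ and $d$ have no mode in common,
$$h^1:=g^1\star g^1=h^\circ+d\star d,\qquad\Gamma(g^1)=(1-\chi)\big(\Gamma(g^\circ)-\Pi q\big).$$
On the closed support of $\Gamma(g^1)$, we have $|h^\circ|\ge\Lambda V$, and therefore
$$|\Gamma(g^1)|\le\lambda^2|h^\circ|+(C_0+1)V<\lambda|h^\circ|-V\le\lambda|h^1|.$$
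So $g^1$ satisfies (A2).

*Step 3: truncation.* Multiply $F_0$ by $b_{0,\eta}$, with $\eta<\beta_0/2$. This gives
$$g^2=g^1-2\eta e^{-\eta x}\Big(a+\int_0^xe^{\eta y}g^\circ_0(y)\,dy\Big),\qquad\Gamma(g^2)=\Gamma(g^1).$$
Since $F_0(0)<0$, we may enlarge $T_1$ so that the bracket is at most $-c$ for $x\ge T_1$ and all small $\eta$. There $h^1<0$ and $g^2\star g^2=h^1-a(g^2-g^1)$, so
$$\lambda|g^2\star g^2|-|\Gamma(g^2)|\ge c\eta e^{-\eta x}\qquad(x\ge T_1).\tag{6.9}$$
By Lemma 1(ii) and compactness, we can fix $\eta$ so small that $g^2$ satisfies (A1), and also (A2) on $[0,T_1]$.

Let $\varphi_T(x)=\min\{1,(T-x)_+\}$, and take $\beta<\eta$ small. Since $\Gamma(g^1)$ and its derivative are $O(e^{-\beta_0x})$, the norm of $(1-\varphi_T)\Gamma(g^2)$ in $\mathcal X_\beta$ is $O(e^{-\beta_0T/2})$. By Lemma 1(i) and the inverse function theorem, for large $T$ there is $g$ with
$$\Gamma(g)=\varphi_T\Gamma(g^2),\qquad\|g-g^2\|_{\mathcal X_\beta}=O(e^{-\beta_0T/2})=o(e^{-\eta T}).$$
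In view of (6.9), this function satisfies (A1) and (A2) when $T$ is large. ∎

### 6.2. Stability of the continuous solution

For $g$ as in Lemma 2, let $\tau=\Gamma(g)/(\lambda\,g\star g)$ on the support of $\Gamma(g)$, and $\tau=0$ elsewhere. Then $\tau$ is a compactly supported $H^1$ function with $|\tau|<1$, and $g$ is a zero of the map
$$\mathcal E(d)=ad+(1-\lambda\tau)\,d\star d.$$

**Lemma 3.** *The function $g$ of Lemma 2 can be chosen so that $\mathcal E'(g)$ maps $\mathcal X_\beta$ onto itself for some $\beta>0$.*

*Proof.* Start from any $g$ given by Lemma 2, with $\Gamma(g)$ supported in $[0,T]$. Let $\mathcal H=L^2([0,T]\times\mathbb Z_D)$. We have
$$\mathcal E'(g)d=(1-\lambda\tau)\Gamma'(g)d+a\lambda\tau d,\qquad\text{hence}\qquad\mathcal E'(g)\mathcal S=I+\lambda\tau\mathcal K.\tag{6.10}$$
Since $\mathcal K$ is compact on $\mathcal H$, the range of $I+\lambda\tau\mathcal K$ in $\mathcal H$ is closed and has finite codimension. Since $I+\lambda\tau(I-\Pi)\mathcal K$ is invertible, this range and $\tau\Pi\mathcal H$ together span $\mathcal H$.

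For $l\in\{0,1,2\}$ and $0<\omega<\omega_0$, let
$$\phi_{l,\omega}(x,j)=2\operatorname{Re}\Big[e^{2\pi\mathrm ilj/D}\Big(ae^{\mathrm i\omega x}+\int_0^xg_l(x-y)e^{\mathrm i\omega y}dy\Big)\Big].$$
The real span of the functions $e^{\mathrm i\omega x}$, $0<\omega<\omega_0$, is dense in $L^2([0,T];\mathbb C)$. Indeed, if a function is orthogonal to them for the real inner product, its Hermitian extension has an entire Fourier transform that vanishes on an interval. The Volterra operators $u\mapsto au+g_l*u$ are invertible on this space. So the $\phi_{l,\omega}$ span a dense subspace of $\Pi\mathcal H$. Consequently, there are finitely many pairs $(l_i,\omega_i)$ such that
$$\big(v,(x_i)\big)\longmapsto v+\lambda\tau\mathcal Kv+\sum_ix_i\tau\phi_{l_i,\omega_i},\qquad v\in\mathcal H,\ x_i\in\mathbb R,\tag{6.11}$$
is onto $\mathcal H$.

For each $i$, multiply $F_{l_i}$ by $b_{\omega_i,\eta_i}$ and $F_{-l_i}$ by $b_{-\omega_i,\eta_i}$. By Lemma 1(ii), for small $\eta_i>0$ the function $g^\eta$ still has the properties stated in Lemma 2, and $\tau^\eta\to\tau$ uniformly.

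Put $d_i=\partial g^\eta/\partial\eta_i$. As $\Gamma(g^\eta)$ does not depend on $\eta$, we have $\Gamma'(g^\eta)d_i=0$. By (6.10), $(\mathcal E^\eta)'(g^\eta)d_i=a\lambda\tau^\eta d_i$. Moreover, $d_i\to-2\phi_{l_i,\omega_i}$ uniformly on $[0,T]$. Surjectivity is an open condition, so (6.11) shows the following for a fixed small $\eta$: every $f\in\mathcal H$ equals $(\mathcal E^\eta)'(g^\eta)d$ for some $d=\mathcal S^\eta v+\sum_ix_id_i$ with $v\in\mathcal H$. This $d$ belongs to $L^2_\beta$ for small $\beta$.

By (6.10), any $f\in L^2_\beta$ differs from $(\mathcal E^\eta)'(g^\eta)\mathcal S^\eta f$ by an element of $\mathcal H$. So $(\mathcal E^\eta)'(g^\eta)$ is onto $L^2_\beta$. Finally, if $f\in\mathcal X_\beta$, any preimage satisfies $ad=f-(1-\lambda\tau^\eta)(g^\eta\star d+d\star g^\eta)$. It lies in $\mathcal X_\beta$ by (6.3). ∎

### 6.3. Proof of Proposition 1

Let $g^*$, $\tau$ and $\beta$ be given by Lemma 3. Put $h^*=g^*\star g^*$ and $t=\tau\operatorname{sgn}h^*$, and let $T$ be an integer such that $\tau$ is supported in $[0,T]$.

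By the implicit function theorem, there is a Lipschitz map $v\mapsto g^v$, defined near 0 in $\mathcal X_\beta$ and equal to $g^*$ at 0, such that $\mathcal E(g^v)=-(1-\lambda\tau)v$. Set $h^v=g^v\star g^v+v$. For small $v$, this function has the sign of $h^*$ on the support of $\tau$. Hence
$$ag^v=-h^v+\lambda t|h^v|.\tag{6.12}$$

*Step 1: discrete norms.* Write $[g]_k=g(\varepsilon k,\,k\bmod D)$. For sequences indexed by $k\ge1$, let $(y\star y')_k=\varepsilon\sum_{j\ge1}y_jy'_{j+k}$. With the blocks $I_i=\{k:i<\varepsilon k\le i+1\}$, define
$$|y|_2^2=\varepsilon\sum_{k\ge1}e^{2\beta\varepsilon k}y_k^2,\qquad|y|_*^2=\sum_{i\ge0}e^{2\beta i}\sup_{|z|=1}\Big|\varepsilon\sum_{k\in I_i}y_kz^k\Big|^2 .$$
Uniformly in $\varepsilon$, the Cauchy–Schwarz inequality gives
$$\sup_{|z|\le1}\Big|\varepsilon\sum_ky_kz^k\Big|\le C|y|_*\le C|y|_2,\qquad|(y\star y')_k|\le e^{-\beta\varepsilon k}|y|_2|y'|_2.\tag{6.13}$$
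We also have
$$|y\star y'|_2+|y'\star y|_2\le C|y|_*|y'|_2.\tag{6.14}$$
To see this, note that on $I_i$ the product pairs block $i'$ of the first factor with blocks $i+i'$ and $i+i'+1$ of the second. Apply Parseval's identity to each pair and sum over $i'$.

For a sequence $v$, let $\bar v$ be its linear interpolation along each residue class, taken constant before the first node. For $g\in\mathcal X_\beta$,
$$\big|[g]\star[g]-[g\star g]\big|_2\le C\varepsilon\|g\|_{\mathcal X_\beta}^2,\qquad\big\|\overline{[g]\star d+d\star[g]}\big\|_{\mathcal X_\beta}\le C\|g\|_{\mathcal X_\beta}|d|_2.\tag{6.15}$$
The first inequality is the Riemann sum bound for functions of bounded variation. For the second, differences of step $D$ are placed on $[g]$. This is immediate for $d\star[g]$, and for the other product we use
$$([g]\star d)_{k+D}-([g]\star d)_k=\varepsilon\sum_{j>D}([g]_{j-D}-[g]_j)d_{j+k}-\varepsilon\sum_{j\le D}[g]_jd_{j+k}.$$

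*Step 2: the signs.* Let $k_0>D$ be an integer, to be chosen in Step 5. The constants below do not depend on $k_0$, although the $o(1)$ terms may. We claim that there are signs $S_k$ such that $U_k=S_k-[t]_k$ satisfies, as $\varepsilon\to0$,
$$\sup_J\sup_{|z|=1}\Big|\varepsilon\sum_{j\in J}U_jz^j\Big|+\max_{1\le k\le k_0}\sup_J\Big|\varepsilon\sum_{j\in J}U_jU_{j+k}\Big|=o(1).\tag{6.16}$$
Here $J$ ranges over the arithmetic progressions of step $D$ contained in a block.

Draw independent signs with means $[t]_k$ on the blocks $I_0,\dots,I_T$, and then repeat the last block periodically. Up to $k_0$ terms, only $O(\varepsilon^{-2})$ sets $J$ need to be considered, and $z$ can be restricted to a grid of $\varepsilon^{-2}$ points. By the Azuma–Hoeffding inequality, each of the resulting normalised sums exceeds $\varepsilon^{1/4}$ in modulus with probability at most $Ce^{-c/\sqrt\varepsilon}$. A union bound proves the claim.

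We fix such signs, and then reset $S_k=1$ for $k\le D$ and $S_k=-1$ for $D<k\le k_0$. This does not affect (6.16).

*Step 3: the fixed point.* Let $\varkappa>0$ be small, let $T'$ be large, and put $\varphi=[\varphi_{T'}]$. Consider the triples of sequences $(v,\rho,R)$ that vanish for $\varepsilon k\ge T'$ and satisfy
$$\|\bar v\|_{\mathcal X_\beta}\le C_1\varkappa,\qquad|\rho|_2\le\varkappa,\qquad R\ge0,\quad|\sqrt R|_2\le\varkappa.$$
They form a finite-dimensional compact convex set. Given a triple, put $g=g^{\bar v}$, $h=h^{\bar v}$ and $H=[h]+\rho$, and define $y$ by (6.2). By (6.12),
$$y=[g]+\nu+d,\qquad\nu_k=\frac\lambda aU_k\big|[h]_k\big|,\qquad|d|_2\le\frac{3\varkappa}a.\tag{6.17}$$
In particular $|y|_2\le C$. Abel summation on each block and residue class, with (6.16), gives
$$|\nu|_*=o(1),\qquad\max_{k\le k_0}\big|(\nu\star\nu+\nu\star[g]+[g]\star\nu)_k\big|=o(1),\tag{6.18}$$
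uniformly over the triples and over $T'$.

Define a new triple by
$$v'=\varphi\,([g]\star d+d\star[g]),\qquad\rho'=\varphi\,(y\star y-[g\star g])-v',\qquad R_k'=\varphi_k\,\varepsilon^2\sum_jy_j^2y_{j+k}^2.$$
By (6.15), we can choose $C_1$ such that $\|\overline{v'}\|_{\mathcal X_\beta}\le C_1\varkappa$ whenever $\|g\|_{\mathcal X_\beta}\le2\|g^*\|_{\mathcal X_\beta}$. The latter holds for small $\varkappa$. Next,
$$\rho'=\varphi\,\big([g]\star[g]-[g\star g]+\nu\star y+([g]+d)\star\nu+d\star d\big),$$
so $|\rho'|_2\le o(1)+C\varkappa^2$ by (6.14), (6.15) and (6.18). Finally, $|\sqrt{R'}|_2^2\le\varepsilon|y|_2^4$.

Thus, for small $\varkappa$ and then small $\varepsilon$, this continuous map sends the set into itself. Brouwer's theorem gives a fixed point. At that point $H=[g\star g]+v+\rho$, so (6.1) holds whenever $\varepsilon k\le T'-1$.

Now let $T'\to\infty$ with $\varepsilon$ fixed. Since $|y|_2\le C$, a subsequence converges in $\ell^1$. The limit $y$ satisfies (6.1) and (6.2) for **all** $k\ge1$. From (6.13), (6.17) and (6.18), it also satisfies
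$$|y|_2\le C,\qquad|y-[g^*]|_*\le C\varkappa+o(1),\qquad\max_{k\le k_0}|H_k-h^*(0,k)|\le C\varkappa+o(1).\tag{6.19}$$
Both $|H_k|$ and $\sqrt{R_k}$ are at most $(|y|\star|y|)_k\le Ce^{-\beta\varepsilon k}$. Hence $|y_k|\le Ce^{-\beta\varepsilon k}$, which is the required bound on $\psi_k=\varepsilon y_k$. In particular, $\Psi$ is analytic beyond the unit circle.

*Step 4: invertibility.* For $|z|\le1$ and $z_l=e^{2\pi\mathrm il/D}z$,
$$1+\varepsilon\sum_k[g^*]_kz^k=1+\sum_l\varepsilon\sum_kg_l^*(\varepsilon k)z_l^k.$$
By Abel summation, the $l$-th term has modulus at most $C\varepsilon/|1-z_l|$. For a large constant $C_2$, the whole expression therefore has modulus at least $1/2$, unless $|1-z_l|\le C_2\varepsilon$ for some $l$. In that case $z_l=e^{-\varepsilon s}$, with $s$ bounded and $\operatorname{Re}s\ge0$, and the expression equals $1+\widehat g^*_l(s)+o(1)$. By (A1), it is bounded away from zero on the disc, uniformly for small $\varepsilon$.

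By (6.13) and (6.19), $\Psi$ differs from this expression by at most $C\varkappa+o(1)$. We fix $\varkappa$ so small that $\Psi\in\mathcal F$ for all small $\varepsilon$, and that the last bound in (6.19) is less than $h^*(0,0)/2=\|g^*\|_{L^2}^2/2$.

*Step 5: the root $\zeta$.* By (6.2),
$$r_k=\frac{\varepsilon\lambda}a\Big(S_k\sqrt{H_k^2+aR_k}-\lambda H_k\Big).$$
Hence $0\le S_kr_k\le C\varepsilon$ for all $k\geq1$. By (6.19), $S_kr_k\ge c\varepsilon$ when $k\le k_0$ is a multiple of $D$. In particular $\Psi\ne1$, so $\Psi$ is invisible. For $0<\zeta<1$,
$$c\zeta^D-\frac{C\zeta^{D+1}}{1-\zeta}\ \le\ \frac1\varepsilon\sum_{k\ge1}r_k\zeta^k\ \le\ CD-c\sum_{2\le i\le k_0/D}\zeta^{iD}+\frac{C\zeta^{k_0}}{1-\zeta}.$$
The left side is positive at a small $\zeta_-$. The right side is negative if we choose $\zeta_+$ close to 1 and then $k_0$ large. The intermediate value theorem concludes the proof. ∎

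### 6.4. Proofs of Theorem 3.1 and Proposition 2

If $\mu_4\ge3$ and (2.1) vanishes for all $k\ge1$, then all these $r_k$ vanish and $\Psi=1$. The case $1<\mu_4<3$ is Proposition 1, and the case $\mu_4=1$ is in Section 4.1. This proves Theorem 3.1.

Let $\Psi$ be invisible and let $w=|\Psi|^2/r_0$. Integrals are taken against the uniform probability on the circle, so that $\int w=1$ and $\int\log w=-\log r_0$. Summing (2.1) over $k\geq1$ gives
$$\int(w-1)^2=\frac{3-\mu_4}2\Big(1-r_0^{-2}\sum_j\psi_j^4\Big)\le(3-\mu_4)\log r_0=(3-\mu_4)\int(w-1-\log w).$$
The function $(x-1-\log x)/(x-1)^2$ is decreasing. For $x\le1$ it equals $\sum_{i\ge0}(1-x)^i/(i+2)$, which is at most $\frac12-\log x$. Since $w$ is not constant, we obtain $1\le(3-\mu_4)(\frac12-\log\min w)$. ∎

### 6.5. Proof of Theorem 5.1

Since $\Theta$ is compact, $\sup_\theta|e_0(\theta)|\in L^4$, and $\sup_\theta|\widehat e_t(\theta)-e_t(\theta)|$ decreases geometrically almost surely. By the uniform ergodic theorem, $\widehat\gamma_k$ converges almost surely, uniformly on $\Theta$, to the continuous function
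$$\gamma_k(\theta)=\operatorname{Cov}\big(e_0^2(\theta),e_k^2(\theta)\big)+\big(\mathbb E[e_0^2(\theta)]-1\big)^2.$$
By (2.1), $\gamma_k(\theta)\ge2(\mathbb E[e_0(\theta)e_k(\theta)])^2$. The residual filter $\Psi^*A/B$ lies in $\mathcal F\setminus\{1\}$, so the open sets $\{\gamma_k>0\}$, $k\ge1$, cover $\Theta$. By compactness, $\inf_\Theta\sum_{k=1}^{K_0}\gamma_k^2>0$ for some $K_0$. As $\gamma_0$ is bounded, the first assertion follows.

If $X$ is ARMA$(p^*,q^*)$, the residuals are ARMA$(p',q')$ with $p'=p^*+q_{\max}$ and $q'=q^*+p_{\max}$. Their autocovariances satisfy a recursion of order $p'$ at lags greater than $q'$. If they vanished at lags $1,\dots,\max(p',q')$, they would vanish at all positive lags. ∎

### 6.6. Proof of Theorem 5.2

*Step 1: the alternative.* Let $\ell=2(p_{\max}+q_{\max})+2$. Fix coprime real divisors $A_1,B_1$ of $1-z^\ell$, with constant term 1 and degrees exactly $p_{\max}$ and $q_{\max}$. For $\zeta\in[\zeta_-,\zeta_+]$, put
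$$A^\circ(z)=A_1(\zeta^{1/\ell}z),\qquad B^\circ(z)=B_1(\zeta^{1/\ell}z),\qquad\theta^\circ=(1,A^\circ,B^\circ).$$
Let $\Theta_0$ be the set of these parameters. Take $\Psi$ and $\zeta$ from Proposition 1, along a sequence $\varepsilon\to0$ on which $\zeta$ converges, and define
$$e_t=r_0^{-1/2}\,\Psi(\mathsf L^\ell)\xi_t,\qquad X_t=(B^\circ/A^\circ)(\mathsf L)\,e_t.$$
The filter $\Psi(z^\ell)$ is invisible, so $Y_t=e_t^2-1$ is centred and uncorrelated. A non-constant function of $z^\ell$ cannot be rational of degree at most $p_{\max}+q_{\max}$. Hence $X$ is a linear alternative.

Write $e_t=\sum_{i\geq0}u_i\xi_{t-i}$. As $\varepsilon\to0$,
$$\sum_i|u_i|=O(1),\qquad\max_{i\ge1}|u_i|=O(\varepsilon),\qquad\|e_0-\xi_0\|_4\to0.\tag{6.20}$$

*Step 2: the selected model.* The contrast $-2\widehat L_n/n$ converges uniformly to $\mathcal R_\varepsilon(\theta)=\mathbb E[e_0^2(\theta)]+\log\sigma^2$. We show that $\theta^\circ$ is a critical point of $\mathcal R_\varepsilon$. The derivative in $\sigma$ vanishes because $\mathbb E[e_0^2]=1$.

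Up to sign, the other derivatives of $e_t(\theta)$ at $\theta^\circ$ are $\mathsf L^iA^\circ(\mathsf L)^{-1}e_t$ for $1\le i\le p_{\max}$, and $\mathsf L^iB^\circ(\mathsf L)^{-1}e_t$ for $1\le i\le q_{\max}$. By partial fractions, they are linear combinations of sums $\sum_{k\ge1}x^ke_{t-k}$ with $x^\ell=\zeta$. For such $x$,
$$\sum_{k\ge1}x^k\,\mathbb E[e_te_{t-k}]=r_0^{-1}\sum_{k\ge1}r_k\zeta^k=0.$$

By (6.20), the spectral density of $e$ tends to a constant in $L^1$. So $\mathcal R_\varepsilon$ and its first two derivatives converge, uniformly on $\Theta$, to those of the contrast of an ARMA$(p_{\max},q_{\max})$ process with coprime polynomials of exact degrees. That contrast has a unique minimiser, at which its Hessian is positive definite [4, Section 10.8]. For small $\varepsilon$, it follows that $\theta^\circ$ is the unique minimiser of $\mathcal R_\varepsilon$, and that the inverse Hessian there is bounded uniformly in $\varepsilon$.

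No smaller model contains $\theta^\circ$, and $\kappa_n=o(n)$. Hence, almost surely, $\widehat m=(p_{\max},q_{\max})$ for large $n$, and $\widehat\theta:=\widehat\theta(\widehat m)\to\theta^\circ$.

*Step 3: the limit distribution.* Since $\gamma_k(\theta^\circ)=0$ for $k\ge1$, Taylor expansions give
$$\sqrt n(\widehat\theta-\theta^\circ)=-\mathcal R_\varepsilon''(\theta^\circ)^{-1}\frac1{\sqrt n}\sum_{t=1}^n\partial_\theta\big(e_t^2(\theta)+\log\sigma^2\big)\Big|_{\theta^\circ}+o_P(1),$$
$$\sqrt n\,\widehat\gamma_k(\widehat\theta)=\frac1{\sqrt n}\sum_{t=1}^nY_tY_{t-k}+\dot\gamma_k^{\top}\sqrt n(\widehat\theta-\theta^\circ)+o_P(1),$$
where $\dot\gamma_k=\partial_\theta\gamma_k(\theta^\circ)$. The summands are centred polynomials of degree at most four in linear processes with geometrically decreasing coefficients. As $\mathbb E[\xi_0^8]<\infty$, they satisfy a joint central limit theorem, by approximation with finitely dependent sequences. With $\gamma_0=\mathbb E[Y_0^2]$, we obtain
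$$\widehat Q_K(\widehat m)\ \xrightarrow[n\to\infty]{\mathcal L}\ \sum_{k=1}^K\big(Z_k+\gamma_0^{-1}\dot\gamma_k^{\top}W\big)^2.\tag{6.21}$$
Here $W$ is the limit of $\sqrt n(\widehat\theta-\theta^\circ)$, and $(W,Z_1,Z_2,\dots)$ is centred Gaussian. Because $Y$ is uncorrelated, $Z$ has covariance
$$\Sigma_{kl}=\mathbf 1_{k=l}+\gamma_0^{-2}\sum_{j\in\mathbb Z}\operatorname{cum}(Y_0,Y_k,Y_j,Y_{j+l}).$$
Note that $\gamma_0\to\mu_4-1>0$ as $\varepsilon\to0$.

*Step 4: uniformity in $K$.* Expand $\operatorname{cum}(Y_0,Y_{t_2},Y_{t_3},Y_{t_4})$ as a sum, over lags $i_1,\dots,i_8$, of $u_{i_1}\cdots u_{i_8}$ times a cumulant of four products of two $\xi$'s. Join two products when they share a variable. The cumulant is bounded, and it vanishes unless this graph is connected. For given lags, this leaves a bounded number of triples $(t_2,t_3,t_4)$. Hence
$$\sum_{k,l}|\Sigma_{kl}-\mathbf 1_{k=l}|\le C\Big(\sum_i|u_i|\Big)^8=O(1).$$
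If $t_2=k\ge1$ is fixed, connectedness also forces $k=\sum_s\iota_si_s$ for some $\iota_s\in\{-1,0,1\}$. So one non-zero lag is determined by the other seven, and
$$\sup_{k,l}|\Sigma_{kl}-\mathbf 1_{k=l}|\le C\max_{i\ge1}|u_i|\Big(\sum_i|u_i|\Big)^7=O(\varepsilon).$$
Therefore $\sum_{k,l}(\Sigma_{kl}-\mathbf 1_{k=l})^2=O(\varepsilon)$. By Pinsker's inequality, the law of $(Z_1,\dots,Z_K)$ is within $O(\sqrt\varepsilon)$ of $\mathcal N_K(0,I_K)$ in total variation, uniformly in $K$.

With $\dot e_t=\partial_\theta e_t(\theta^\circ)$, we have
$$\dot\gamma_k=2\operatorname{Cov}(e_0\dot e_0,e_k^2)+2\operatorname{Cov}(e_0^2,e_k\dot e_k).$$
The same counting argument, with two products instead of four, gives $\sum_k\|\dot\gamma_k\|=O(1)$ and $\mathbb E\|W\|^2=O(1)$. For $k\geq1$, both covariances vanish if $e$ is replaced by $\xi$, including inside $\dot e$. So $\sup_{k\geq1}\|\dot\gamma_k\|\to0$ by (6.20), and therefore $\sum_{k\geq1}\|\dot\gamma_k\|^2\to0$.

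The square root of the limit in (6.21) differs from $\|(Z_1,\dots,Z_K)\|$ by at most $\gamma_0^{-1}(\sum_{k\geq1}\|\dot\gamma_k\|^2)^{1/2}\|W\|$. This bound does not depend on $K$ and tends to 0 in probability. The density of the square root of a $\chi^2(K)$ variable is bounded uniformly in $K$. Hence the Kolmogorov distance between the limit in (6.21) and $\chi^2(K)$ tends to 0 with $\varepsilon$, uniformly in $K$. It remains to fix $\varepsilon$ so that this distance is at most $\eta$. ∎

## References

[1] Bardet, J.-M., Kamila, K. and Kengne, W. (2019). Consistent model selection criteria and goodness-of-fit test for affine causal processes. arXiv:1907.09762. Revised version: *Electron. J. Stat.* **14** (2020), 2009–2052.

[2] Bardet, J.-M., Kare, K. and Kengne, W. (2021). Efficient and consistent data-driven model selection for time series. arXiv:2110.09785.

[3] Breidt, F. J., Davis, R. A. and Trindade, A. A. (2001). Least absolute deviation estimation for all-pass time series models. *Ann. Statist.* **29**, 919–946.

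[4] Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

[5] Carbon, M. and Francq, C. (2011). Portmanteau goodness-of-fit test for asymmetric power GARCH models. *Austrian J. Statist.* **40**, 55–64.

[6] Francq, C., Wintenberger, O. and Zakoïan, J.-M. (2016). Goodness-of-fit tests for extended Log-GARCH models. arXiv:1601.05560.

[7] Gelfand, I., Raikov, D. and Shilov, G. (1964). *Commutative Normed Rings*. Chelsea.

[8] Kengne, W. (2020). Strong consistent model selection for general causal time series. arXiv:2008.08778.

[9] Li, W. K. and Mak, T. K. (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. *J. Time Ser. Anal.* **15**, 627–636.

[10] Lumsdaine, R. L. and Ng, S. (1999). Testing for ARCH in the presence of a possibly misspecified conditional mean. *J. Econometrics* **93**, 257–279.

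[11] McLeod, A. I. and Li, W. K. (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. *J. Time Ser. Anal.* **4**, 269–273.

[12] Nyholm, J. (2017). Residual-based diagnostic tests for noninvertible ARMA models. MPRA Paper 81033.

[13] Palma, W. and Zevallos, M. (2004). Analysis of the correlation structure of square time series. *J. Time Ser. Anal.* **25**, 529–550.

[14] Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91**, 245–301.

[15] Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

[16] Wong, H. and Ling, S. (2005). Mixed portmanteau tests for time-series models. *J. Time Ser. Anal.* **26**, 569–579.

[17] Young, L. C. (1969). *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders.
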